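# Beyond Gaussian inputs: universal learning curves for kernel ridge regression on log-concave data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Past the proportional regime, sharp learning curves for kernel ridge regression have been computed only for a few special input laws. We prove that the Gaussian formulas hold for every log-concave distribution whose effective dimension diverges. No independence or symmetry is assumed, and the covariance is otherwise arbitrary. For rotation-invariant kernels and multi-index targets with delocalized random indices, the limiting risk depends on the inputs only through their covariance spectrum. For bounded kernels at fixed ridge, the sample size may grow at any rate. At polynomial sample sizes, the result also covers unbounded kernels and interpolation. The proof rests on a Wick theorem in trace norm, which replaces the diagonalization of the kernel. For arbitrary targets we prove a polynomial approximation barrier at the sharp degree. Under power-law covariances with exponent $\alpha<1$, the damped variance peaks and the bias staircase are therefore universal. At the critical exponent $\alpha=1$, the staircase becomes an explicit continuous curve. For targets localized on leading principal directions universality fails, and the Gaussian sample thresholds are sufficient but not always necessary.

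## 1 Introduction & motivation

Kernel ridge regression (KRR) is one of the few nonlinear learning methods whose test error can be computed exactly. With $n\asymp d^\kappa$ samples in dimension $d$, its bias falls in steps and its variance peaks at integer $\kappa$ (Ghorbani et al., 2021; Misiakiewicz, 2022; Xiao et al., 2022). These computations start by diagonalizing the kernel, so they were first carried out on the sphere and the hypercube.

Rizzi, Wortsman Zurich and Loureiro (2026) asked how the geometry of the data changes this picture. For polynomial kernels and Gaussian inputs with covariance eigenvalues $\sigma_j\propto j^{-\alpha}$, they found that anisotropy damps the peaks and lets aligned targets be learned between them. Their single-index formulas are conditional on a *Hermite ansatz*. Karkada et al. (2025) introduced this ansatz and observed that it predicts learning curves even on image data.

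Both works describe the geometry by the covariance. For Gaussian inputs there is nothing else to describe. For other inputs, the degree-$m$ features of the kernel involve all moments up to order $2m$, and dependence between coordinates can change these moments substantially. We show that the covariance nevertheless determines the learning curve for a large class of distributions, including the uniform distribution on any convex body of large effective dimension. Our **main contributions** are:

- **A Wick theorem in trace norm.** The covariance of the kernel features is close in trace norm to an explicit diagonal operator built from the data covariance (Theorem 1).
- **Universal learning curves.** For delocalized multi-index targets, the risk is asymptotically the Gaussian prediction (Theorem 2). This proves the prediction of the Hermite ansatz for these targets, without Gaussian inputs. To our knowledge the result is new even for isotropic log-concave data at $n\asymp d^2$.
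- **A barrier for every target.** A polynomial kernel cannot outperform the projection onto the monomials $x^\beta$ with $\sigma^\beta\ge n^{-1-o(1)}$. The exponent is sharp (Theorem 3).
- **The phase diagram for non-Gaussian data.** The weak-anisotropy formulas of Rizzi et al. are universal for slowly decaying indices, and are not universal for localized ones. We also solve the critical case $\alpha=1$ (Section 5).

### Further related work

**Sharp asymptotics.** General deterministic equivalents express the risk through the kernel eigendecomposition, under assumptions on the eigenfunctions (Canatar et al., 2021; Mei et al., 2022; Cheng and Montanari, 2024; Misiakiewicz and Saeed, 2024). They do not compute that decomposition. Anisotropic Gaussian inputs are studied by Wortsman and Loureiro (2025), Kaushik et al. (2025), Paquette et al. (2026) and Rizzi et al. (2026). The last is the closest work to ours.

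**Universality.** For $n\asymp d$, concentration of measure is enough to analyze kernel and covariance matrices (Pajor and Pastur, 2009; El Karoui, 2010; Louart et al., 2018). Beyond that regime, the earlier universality results we know assume independent coordinates, possibly after a linear map. Liang et al. (2020) bound the variance, and Donhauser et al. (2021) prove a polynomial barrier at a non-sharp degree. Dubova et al. (2023) find the global spectrum of the kernel matrix. Pandit et al. (2025) compute the risk at $n\asymp d^2$ under moment matching.

**Tools.** Theorem 1 is in the spirit of the central limit theorems for convex bodies of Klartag (2007) and Jiang et al. (2020). Its proof uses Appell polynomials (see Avram and Taqqu, 1987) and the standard iteration of the Poincaré inequality (see Adamczak and Wolff, 2015). The resulting bound for third cumulants appears in Eldan (2013). Comparing moment operators in trace norm is familiar from approximate state designs in quantum information. Our deterministic equivalent combines leave-one-out identities with differentiation in the ridge, an idea used by Jacot et al. (2020) and Wei et al. (2022).

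### Notation

Limits are taken as $d\to\infty$, and $C,c>0$ do not depend on $d$ or $n$. The trace, Frobenius and operator norms are $\|\cdot\|_1$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$. We write $\hat x=x/\|x\|$, with any unit vector as $\hat 0$. For a multi-index $\beta\in\mathbb Z_{\ge0}^d$ and a vector $p\in\mathbb R_{\ge0}^d$, let
$$\pi_\beta(p)=\frac{|\beta|!}{\beta!}\,p^\beta .$$
If $p$ is a probability vector, these weights sum to one over each shell $|\beta|=m$. The Poincaré constant $C_P(\xi)$ of a random vector is the least constant such that $\operatorname{Var}f(\xi)\le C_P(\xi)\,\mathbb E\|\nabla f(\xi)\|^2$ for all smooth square-integrable $f$.

## 2 Setting & background

We observe $n$ independent pairs $(x_i,y_i)$ with $y_i=f_\star(x_i)+\varepsilon_i$. The noise is independent of the inputs. Its law is fixed, with mean zero, variance $\sigma_\varepsilon^2$ and finite fourth moment. With $K=(k(x_i,x_j))_{i,j}$, the estimator and its excess risk are
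$$\hat f_\lambda(x)=k(x,X)(K+\lambda)^{-1}y,\qquad \mathcal R=\|\hat f_\lambda-f_\star\|_{L^2}^2 .$$
The kernel operator is $Tf(x)=\mathbb E[k(x,x')f(x')]$.

The inputs are centered. We use principal coordinates and normalize the covariance to $\Sigma=\operatorname{diag}(\sigma_1\ge\dots\ge\sigma_d>0)$ with $\operatorname{Tr}\Sigma=1$. The effective dimension is then $1/\sigma_1$. The whitened input is $z=\Sigma^{-1/2}x$.

**Assumption 2.1 (Data).**

- (a) $\chi:=C_P(x)\to0$.
- (b) $C_P((z_j)_{j\in I})\le C\log(2|I|)$ for every nonempty $I\subset[d]$.

**Proposition 1.** *Assumption 2.1 holds if $\sigma_1\to0$ and either $x$ is log-concave or $C_P(z)\le C$.*

*Proof.* Every log-concave vector with covariance $\Sigma$ satisfies $C_P\le C\|\Sigma\|_F$ (Lee and Vempala, 2024). Here $\|\Sigma\|_F\le\sqrt{\sigma_1}$, which gives (a). Every isotropic log-concave vector in $\mathbb R^p$ satisfies $C_P\le C\log(2p)$ (Klartag, 2023). Marginals of $z$ are isotropic and log-concave, which gives (b). In the second case, $\chi\le\sigma_1C_P(z)$ and marginals inherit the Poincaré inequality. ∎

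The second case includes the sphere. It also includes any isotropic $z$ that is an $O(1)$-Lipschitz function of a standard Gaussian vector.

**Assumption 2.2 (Kernel).** The kernel has the form
$$k(x,x')=\langle\phi(x),\phi(x')\rangle=\sum_{m\ge0}H_m(\|x\|,\|x'\|)\,\langle\hat x,\hat x'\rangle^m ,$$
where the $H_m$ are fixed continuous positive semidefinite kernels on $(0,\infty)$. Uniformly in $d$, the map $\phi$ is Hölder continuous on the ball of radius $2$, and $k(x,x)\le C(1+\|x\|)^C$.

We put $h_m=H_m(1,1)$, so $\sum_mh_m<\infty$. We call $k$ *bounded* if $\phi$ is bounded and Hölder on all of $\mathbb R^d$, uniformly in $d$. Gaussian and Laplace kernels are bounded. Polynomial inner-product kernels and ReLU neural tangent kernels satisfy the assumption but are unbounded.

**Assumption 2.3 (Delocalized target).** The target is $f_\star(x)=g(Wz)$, where $g:\mathbb R^q\to\mathbb R$ is fixed, measurable and of polynomial growth. The rows of $W$ are independent $\mathcal N(0,\operatorname{diag}(s))$ vectors, independent of the data, with $\sum_js_j=1$ and
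$$\lim_{L\to\infty}\ \limsup_{d\to\infty}\ \sum_j s_j\mathbf 1\{s_j>L\sigma_j\}=0. \tag{2.1}$$
Let $E(m)$ be the squared norm of the degree-$m$ Hermite component of $g$. We require $h_m>0$ whenever $E(m)>0$.

The basic example is $g(v^\top x)$ with $v\sim\mathcal N(0,I_d)$, for which $s=\sigma$. Assumptions 2.1 and 2.2 are in force throughout, and Assumption 2.3 only where stated.

We always take $n\to\infty$. The *polynomial regime* means $n\le\chi^{-C}$ for some $C$. A ridge is *admissible* if it is fixed and positive. In the polynomial regime, $\lambda=0$ is also admissible provided that
$$h_m>0\ \text{ for some fixed } m \text{ with }\ n\chi^{m/4}\to0. \tag{2.2}$$
This holds if infinitely many $h_m$ are positive, and for polynomial kernels of large enough degree.

## 3 High-dimensional limit of the kernel operator

On the unit sphere, $k(x,x')=\sum_mh_m\langle x,x'\rangle^m$. After enlarging the feature space if necessary, we may therefore assume that it contains $\bigoplus_m\operatorname{Sym}^m(\mathbb R^d)$ and that
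$$\phi(\hat x)=\bigoplus_m\sqrt{h_m}\,\hat x^{\otimes m}.$$
Let $(e_\beta)$ be the orthonormal basis of symmetric tensors with $\langle e_\beta,x^{\otimes|\beta|}\rangle=\sqrt{|\beta|!/\beta!}\;x^\beta$. Define
$$\rho=\mathbb E[\phi(x)\phi(x)^\top],\qquad \Lambda=\sum_\beta\lambda_\beta\,e_\beta e_\beta^\top,\qquad \lambda_\beta=h_{|\beta|}\,\pi_\beta(\sigma).$$
The operators $\rho$ and $T$ have the same nonzero eigenvalues.

**Theorem 1 (Wick theorem in trace norm).** *We have $\|\rho-\Lambda\|_1\to0$. In particular, the $\ell^1$ distance between the ordered eigenvalues of $T$ and the ordered $\lambda_\beta$ tends to zero.*

The proof is in Appendix A. It expands the blocks $\mathbb E[x^{\otimes m}(x^{\otimes l})^\top]$ in cumulants. Individual cumulants of $z$ need not be small. However, fixing one index of a cumulant tensor leaves a slice of at most polylogarithmic Frobenius norm. This forces every cumulant of $x$ of order at least three to vanish in trace norm, however its indices are split into rows and columns. Only the Gaussian pairings remain.

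The trace norm is useful because it controls $\operatorname{Tr}[\nu\rho(\rho+\nu)^{-1}]$ uniformly in $\nu>0$. One estimate therefore serves all sample sizes, and no gap between shells is needed.

**Remark 1.** Neither part of Assumption 2.1 can be dropped. Take $k(x,x')=\langle x,x'\rangle^2$.

- For independent coordinates, $\operatorname{Tr}\rho=1+\sum_j\sigma_j^2\operatorname{Var}(z_j^2)$. If $\sigma_1\not\to0$, this depends on the law of $z_1$.
- Let $x$ be the normalized traceless part of $uu^\top$, with $u$ uniform on the unit sphere of $\mathbb R^p$. This vector has covariance $I/d$ in dimension $d\sim p^2/2$ and satisfies (a). The entries of $x^{\otimes2}$ are quartic in $u$, so $\rho$ has rank at most $\binom{p+3}4\sim d^2/6$. But $\Lambda$ spreads its mass evenly over about $d^2/2$ directions.

## 4 Generalization properties

Define $\nu>0$ and $\tau\in[0,1)$ by
$$n-\frac\lambda\nu=\sum_\beta\frac{\lambda_\beta}{\lambda_\beta+\nu},\qquad \tau=\frac1n\sum_\beta\frac{\lambda_\beta^2}{(\lambda_\beta+\nu)^2}. \tag{4.1}$$
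Both depend on the input law only through $\sigma$. The unlearned energy of a target is
$$U(f)=\|\nu(T+\nu)^{-1}f\|_{L^2}^2 .$$

**Proposition 2 (Deterministic equivalent).** *In the polynomial regime with an admissible ridge, uniformly over targets with $\|f_\star\|_{L^4}\le C$,*
$$\mathcal R-\frac{U(f_\star)+\sigma_\varepsilon^2\tau}{1-\tau}\longrightarrow0\quad\text{in probability.}$$

The proof is in Appendix B. The variance term $\sigma_\varepsilon^2\tau/(1-\tau)$, with all its peaks, is thus universal. Any further dependence on the input law enters through $U$.

### 4.1 Delocalized targets

Define
$$\mathsf R_n=\frac1{1-\tau}\Bigg(\sum_\beta E(|\beta|)\,\pi_\beta(s)\,\frac{\nu^2}{(\lambda_\beta+\nu)^2}+\sigma_\varepsilon^2\tau\Bigg). \tag{4.2}$$

**Theorem 2 (Universality of learning curves).** *Suppose Assumptions 2.1–2.3 hold.*

1. *If $k$ is bounded and $\lambda>0$ is fixed, then $\mathbb E\mathcal R-\mathsf R_n\to0$ along every sequence $n=n(d)\to\infty$.*
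2. *In the polynomial regime with an admissible ridge, $\mathcal R-\mathsf R_n\to0$ in probability, whether or not $k$ is bounded.*

*The randomness is over the inputs, the noise and $W$. In particular, both statements hold for every sequence of log-concave laws with $\sigma_1\to0$.*

The proof is in Appendix C.

**Remark 2.** For Gaussian inputs and a single index with $w_j^2=s_j$, the numbers $E(|\beta|)\pi_\beta(s)$ are the squared Hermite coefficients of $g(w^\top z)$. So (4.2) is the prediction of the Hermite ansatz. It holds although the Hermite polynomials need not even be orthogonal under the input law. We do not claim Conjecture 1 of Rizzi et al. in its literal form, which concerns every target and every spectral cutoff.

### 4.2 Arbitrary targets

Let $k(x,x')=\sum_{m\le D}h_m\langle x,x'\rangle^m$ with all $h_m>0$. For $\delta>0$, consider two sets of polynomials of degree at most $D$:
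$$V^+=\operatorname{span}\{z^\beta:\sigma^\beta\ge n^{-1-\delta}\},\qquad V^-=\Big\{\sum_{\sigma^\beta\ge n^{-1+2\delta}}c_\beta z^\beta:\ \sum_\beta c_\beta^2\le n^\delta\Big\}.$$

**Theorem 3 (Polynomial barrier).** *Consider the polynomial regime with $n\ge d^{c}$ and an admissible ridge. For every fixed $\delta>0$, uniformly over $\|f\|_{L^2}\le C$,*
$$\operatorname{dist}_{L^2}(f,V^+)^2-o(1)\le U(f)\le\operatorname{dist}_{L^2}(f,V^-)^2+o(1).$$

The proof is in Appendix D. Combined with Proposition 2, it shows that on an isotropic convex body with $n\asymp d^\kappa$, KRR does no better than the best polynomial of degree $\lfloor\kappa\rfloor$. It also learns every polynomial of degree less than $\kappa$ and at most $D$ whose coefficients are bounded in $\ell^2$. Ghorbani et al. (2021) proved this barrier on the sphere. Wortsman and Loureiro (2025) proved an anisotropic version for Gaussian inputs and a kernel defined to be diagonal in the Hermite basis.

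## 5 Case study: power-law covariances

Let $\sigma_j\propto j^{-\alpha}$, $s_j\propto j^{-2\omega}$ and $n/d^\kappa\to\psi\in(0,\infty)$, with $\kappa>0$. The inputs follow any law satisfying Assumption 2.1. Proofs are in Appendix E.

### 5.1 Weak anisotropy

For integer $\kappa$, put $X(t)=h_\kappa\,\kappa!\,(1-\alpha)^\kappa e^{\alpha t}$. Write $\mathbb E_a$ for expectation over $t$ with the Gamma law of shape $\kappa$ and rate $a$.

**Corollary 1.** *Let $0\le\alpha<1$ and $0\le\omega<1/2$, with an admissible ridge and a target as in Assumption 2.3. For integer $\kappa$, let $\xi>0$ solve*
$$\psi\xi=\lambda+\sum_{m>\kappa}h_m+h_\kappa\,\mathbb E_{1-\alpha}\frac{\xi}{\xi+X},$$
*and put*
$$\tau_\infty=\frac{h_\kappa}\psi\,\mathbb E_{1-\alpha}\frac{X}{(\xi+X)^2},\qquad \eta=\mathbb E_{1-2\omega}\frac{\xi^2}{(\xi+X)^2}.$$
*Then, in probability,*
$$\mathcal R\to\frac{\eta E(\kappa)+\sum_{m>\kappa}E(m)+\sigma_\varepsilon^2\tau_\infty}{1-\tau_\infty}.$$
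*For non-integer $\kappa$, set $\tau_\infty=0$. Then $\mathcal R\to\sum_{m>\kappa}E(m)$.*

Writing out the Gamma densities gives the state equation, the variance and the slow-decay bias of Rizzi et al. Their formulas therefore hold for all log-concave inputs, for non-polynomial kernels and links, and at interpolation.

### 5.2 Critical anisotropy

At $\alpha=1$ the effective dimension is of order $\log d$, so $n$ is exponential in it. Part 1 of Theorem 2 still applies.

**Corollary 2.** *Let $\alpha=1$, let $k$ be bounded and let $\lambda>0$. Take a target as in Assumption 2.3 with $s=\sigma$. Then $\tau\to0$ and*
$$\mathbb E\mathcal R\to\sum_{m\ge1}E(m)\,\mathbb P(Y_1+\dots+Y_m>\kappa),$$
*where the $Y_i$ are independent and uniform on $[0,1]$.*

Both the peaks and the steps have disappeared. Each degree $m$ is learned gradually over the whole range $0<\kappa<m$. The limit does not depend on the kernel, the ridge or the noise level.

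### 5.3 Localized targets

Let $f_\star\in L^4$ be a fixed function of $(z_1,\dots,z_q)$, where this vector has a fixed law. Let $P_{>m}$ remove the projection onto polynomials of degree at most $m$ in these $q$ variables, under their own law.

**Corollary 3.** *Let $0\le\alpha<1$, suppose $\kappa/(1-\alpha)\notin\mathbb N$, and put $m=\lfloor\kappa/(1-\alpha)\rfloor$. Take a kernel as in Theorem 3 with $D\ge m$, and an admissible ridge. Then*
$$\mathcal R\le\frac{\|P_{>m}f_\star\|^2+\sigma_\varepsilon^2\tau_\infty}{1-\tau_\infty}+o_{\mathbb P}(1).$$
*Equality holds if $(z_1,\dots,z_q)$ is independent of the other coordinates. For dependent log-concave inputs the inequality can be strict.*

The fractional thresholds $n=d^{m(1-\alpha)}$ are thus always sufficient. Even under independence, the heights of the steps depend on the law of the leading coordinates. Under dependence, a trailing coordinate can reveal a nonlinear function of the leading ones, and learning can start earlier.

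## 6 Conclusion

For log-concave inputs of large effective dimension, the covariance determines the variance of KRR and its bias on delocalized targets. Higher cumulants affect only a vanishing fraction of the trace of the kernel. A localized target can lie in exactly that fraction, which is why its bias is not universal.

Our errors are additive and come without rates, so they do not describe how a vanishing risk tends to zero. The results also do not cover bounded effective dimension, where Remark 1 shows that the spectrum depends on more than the covariance.

## A Properties of the kernel operator

A Poincaré inequality implies exponential concentration (Gromov and Milman, 1983). For every $1$-Lipschitz $f$,
$$\mathbb P(|f(\xi)-\mathbb Ef(\xi)|>t)\le Ce^{-ct/\sqrt{C_P(\xi)}}. \tag{A.1}$$
Hence the $z_j$ have uniformly bounded moments of each order. Since $\mathbb E\|x\|^2=1$, we also have $|\mathbb E\|x\|-1|\le\chi$, and $\|x\|\to1$ in every $L^p$. Testing the Poincaré inequality on $x_1$ gives $\sigma_1\le\chi$.

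If $f$ is bounded and Hölder, with constants independent of $d$, then for large $d$
$$\mathbb P(|f(x)-\mathbb Ef(x)|>\chi^c)\le C\exp(-\chi^{-c}). \tag{A.2}$$
To see this, apply (A.1) with $t=\chi^{1/4}$ to the distances from the two sets where $f$ is at most, and at least, its median.

### A.1 Cumulants

For a random vector $\xi$ with $C_P(\xi)<\infty$, define the symmetric Appell tensors $A_m(\xi)$ and cumulant tensors $\mathcal C_m(\xi)$ by
$$\frac{e^{\langle t,\xi\rangle}}{\mathbb Ee^{\langle t,\xi\rangle}}=\sum_{m\ge0}\frac{\langle t^{\otimes m},A_m(\xi)\rangle}{m!},\qquad \log\mathbb Ee^{\langle t,\xi\rangle}=\sum_{m\ge1}\frac{\langle t^{\otimes m},\mathcal C_m(\xi)\rangle}{m!}.$$
For a symmetric tensor $B$, let $B_j$ be the slice with one index fixed to $j$.

**Lemma A.1.** *For every square-integrable $f$,*
$$\|\mathbb E[f(\xi)A_m(\xi)]\|_F\le m!\,C_P(\xi)^{m/2}\|f\|_{L^2}.$$
*Moreover, $\mathcal C_{m+1}(\xi)_j=\mathbb E[\xi_jA_m(\xi)]$.*

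*Proof.* The generating function gives $\mathbb EA_m=0$ for $m\ge1$. For symmetric $B$ it also gives $\partial_{\xi_j}\langle B,A_m\rangle=m\langle B_j,A_{m-1}\rangle$. The Poincaré inequality and induction yield
$$\mathbb E\langle B,A_m\rangle^2\le C_P\,m^2\sum_j\mathbb E\langle B_j,A_{m-1}\rangle^2\le (m!)^2C_P^m\|B\|_F^2 .$$
Take $B=\mathbb E[fA_m]$ and apply Cauchy–Schwarz. For the second claim, compare coefficients in $\partial_{t_j}\log\mathbb Ee^{\langle t,\xi\rangle}=\mathbb E[\xi_je^{\langle t,\xi\rangle}]/\mathbb Ee^{\langle t,\xi\rangle}$. ∎

A *flattening* of a tensor is a matrix obtained by assigning each index to the rows or to the columns. One of the two groups may be empty.

**Lemma A.2.** *For fixed $r\ge3$, every flattening of $\mathcal C_r(x)$ tends to zero in trace norm.*

*Proof.* Split each of the $r$ indices into dyadic ranges $[p,2p)$, with $p\in\{1,2,4,\dots\}$. Consider the block given by $(p_1,\dots,p_r)$. Let $p_-$ and $p_+$ be the smallest and largest $p_i$.

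Apply Lemma A.1 to the marginal $(z_j)_{j<2p_+}$. By Assumption 2.1(b), each slice of its $r$-th cumulant has Frobenius norm at most $C\log^r(4p_+)$. Summing over the index with the shortest range, the block of $\mathcal C_r(z)$ has Frobenius norm at most $C\sqrt{p_-}\log^r(4p_+)$.

Let $P$ and $P'$ be the products of the $p_i$ over the row indices and over the column indices. Since $\sigma_j\le1/j$, passing from $z$ to $x$ multiplies each entry by at most $(PP')^{-1/2}$. The block has rank at most $\min(P,P')$. Its trace norm is therefore at most
$$C\sqrt{\frac{p_-}{\max(P,P')}}\,\log^r(4p_+).$$

As $r\ge3$, one side has at least two indices. Hence
$$\max(P,P')\ge\max(p_+,p_-^2)\ge p_-\sqrt{p_+}.$$
The trace norm of the block is thus at most $Cp_+^{-1/4}\log^r(4p_+)$. This bound does not depend on $d$. It is summable over blocks, because at most $(1+\log_2p_+)^r$ blocks have a given $p_+$.

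Each fixed block has boundedly many entries, each of size $O(\sigma_1^{r/2})\to0$. Dominated convergence completes the proof. ∎

### A.2 Proof of Theorem 1

Fix $m$ and $l$. The moment–cumulant formula writes $\mathbb E[x^{\otimes m}(x^{\otimes l})^\top]$ as a sum over partitions of its $m+l$ indices. Up to permutations of rows and columns, each term is a Kronecker product of flattened cumulants. Its trace norm is the product of their trace norms. There are four kinds of factor:

- A singleton contributes $0$, since $x$ is centered.
- A pair on the same side contributes $\|\Sigma\|_F\le\sqrt{\sigma_1}\to0$.
- A pair joining the two sides contributes $\|\Sigma\|_1=1$.
- A larger part contributes $o(1)$, by Lemma A.2.

Only perfect matchings between row and column indices survive. There are none if $m\ne l$. If $m=l$, their sum is $\sum_{|\beta|=m}m!\,\sigma^\beta e_\beta e_\beta^\top$.

The weight $\pi_\beta(\sigma)$ is the probability that $m$ independent draws from $\sigma$ have multiplicities $\beta$. A repetition has probability at most $m^2\sigma_1$. Since $m!\,\sigma^\beta=\beta!\,\pi_\beta(\sigma)$,
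$$\sum_{|\beta|=m}|m!\,\sigma^\beta-\pi_\beta(\sigma)|\le m!\,m^2\sigma_1\to0.$$
This proves the theorem for the truncated features $\phi'(x)=\bigoplus_{m\le m_0}\sqrt{h_m}\,x^{\otimes m}$.

By Assumption 2.2 and $\|x\|\to1$, both $\phi(x)-\phi(\hat x)$ and $\phi'(x)-\phi'(\hat x)$ tend to zero in $L^2$. So $\limsup\mathbb E\|\phi-\phi'\|^2\le\sum_{m>m_0}h_m$. Moreover,
$$\|\mathbb E\phi\phi^\top-\mathbb E\phi'\phi'^\top\|_1\le\|\phi-\phi'\|_{L^2}\big(\|\phi\|_{L^2}+\|\phi'\|_{L^2}\big).$$
The omitted part of $\Lambda$ has trace $\sum_{m>m_0}h_m$. Letting $m_0\to\infty$ gives $\|\rho-\Lambda\|_1\to0$. The eigenvalue statement follows from Lidskii's inequality. ∎

We record a consequence. The contractions $P=t(\rho+t)^{-1}$ and $P'=t(\Lambda+t)^{-1}$ satisfy $t(P-P')=P(\Lambda-\rho)P'$. Applying this to $t(1-P)$ and to $t(P-P^2)$ gives
$$\sup_{t>0}\Big\|\frac{t\rho}{\rho+t}-\frac{t\Lambda}{\Lambda+t}\Big\|_1\to0,\qquad \sup_{t>0}\Big\|\frac{t^2\rho}{(\rho+t)^2}-\frac{t^2\Lambda}{(\Lambda+t)^2}\Big\|_1\to0. \tag{A.3}$$

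## B Deterministic equivalents

### B.1 The state equation

Let $F(t)=\sum_\beta t\lambda_\beta/(\lambda_\beta+t)$. This function is increasing and concave, with $F(0)=0$ and $F\le\sum_mh_m$. With $u=n\nu$, equation (4.1) reads
$$u=\lambda+F(u/n),\qquad\tau=F'(\nu)/n.$$

**Lemma B.1.** *On a fixed neighbourhood in $[0,\infty)$ of an admissible ridge, for large $d$, the quantities $u$ and $1-\tau$ are bounded above and below by positive constants. There $du/d\lambda=1/(1-\tau)$, and $d^2u/d\lambda^2$ is bounded. If $\lambda>0$ and $nt=\lambda+F(t)+o(1)$, then $t/\nu\to1$.*

*Proof.* We have $\lambda\le u\le\lambda+\sum_mh_m$. Concavity gives $\tau\le F(\nu)/u=1-\lambda/u$. This proves the bounds near a positive ridge.

Near zero, take $m$ from (2.2). The eigenvalues in shell $m$ are $O(\chi^m)=o(1/n)$ and sum to $h_m$. So $F(h_m/2n)\ge3h_m/4$ for large $d$. The positive root therefore exists and satisfies $u\ge3h_m/4$. By concavity,
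$$\tau\le\frac{u-3h_m/4}{u-h_m/2}\le1-c.$$

The derivative claims follow by implicit differentiation and $|d\tau/du|\le2/u$. Finally, $nt-\lambda-F(t)$ is convex in $t$, equals $-\lambda$ at $0$ and vanishes at $\nu$. Its absolute value is therefore at least $\lambda|t/\nu-1|$. ∎

### B.2 Bounded kernels and positive ridge

In this subsection $k$ is bounded and $\lambda>0$. We allow labels $y$ with values in a Hilbert space, jointly distributed with $x$, and apply KRR coordinatewise. The operator $T$ acts on labels by $Ty=\mathbb E'[k(x,x')y']$, where $(x',y')$ is an independent copy. Let $\mathcal E(y)=\mathbb E_{x,y}\|y-\hat f(x)\|^2$ be the test error given $n$ training samples.

For a sample of size $N$, write $\phi_i=\phi(x_i)$ and
$$G=\Big(\lambda+\sum_i\phi_i\phi_i^\top\Big)^{-1},\quad Q=(K+\lambda)^{-1},\quad a_i=\sum_jQ_{ij}y_j,\quad \hat\Theta=\sum_ia_i\phi_i^\top .$$
Then $\hat f=\hat\Theta\phi$. A superscript $(i)$ means that sample $i$ is removed. Put
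$$v_i=\lambda\phi_i^\top G^{(i)}\phi_i\in[0,C],\qquad r_i=y_i-\hat\Theta^{(i)}\phi_i .$$
The Schur complement and Sherman–Morrison formulas give
$$Q_{ii}=\frac1{\lambda+v_i},\quad r_i=(\lambda+v_i)a_i,\quad G\phi_i=\frac{\lambda\,G^{(i)}\phi_i}{\lambda+v_i},\quad \hat\Theta-\hat\Theta^{(i)}=r_i(G\phi_i)^\top. \tag{B.1}$$
Take $N=n+1$. Exchangeability and $\|Q\|_{\rm op}\le1/\lambda$ then give
$$\mathbb E\,\mathcal E(y)=\mathbb E\|r_1\|^2\le C\,\mathbb E\|y\|^2. \tag{B.2}$$

**Lemma B.2.** *The quantity $\gamma=\|\rho^{1/2}G\rho^{1/2}\|_{\rm op}$ is always at most $C$. It is at most $C\log N/N$ with probability at least $1-CN^{-4}$.*

*Proof.* The first bound is immediate. Let $\Pi$ project onto the eigenvectors of $\rho$ with eigenvalue at least $N^{-6}$. Its rank is at most $CN^6$. Put $A=\sum_i\phi_i\phi_i^\top$.

We use the matrix Bernstein inequality (Tropp, 2012). If independent centered symmetric $p\times p$ matrices satisfy $\|X_i\|_{\rm op}\le b$ and $\|\sum_i\mathbb EX_i^2\|_{\rm op}\le b$, then $\|\sum_iX_i\|_{\rm op}\le1/2$ with probability at least $1-2pe^{-c/b}$. Apply it with $b=C/t$ to
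$$X_i=(N\rho+t)^{-1/2}\,\Pi(\phi_i\phi_i^\top-\rho)\Pi\,(N\rho+t)^{-1/2}.$$
For $t$ a large multiple of $\log N$, we get $N\Pi\rho\preceq2\Pi A\Pi+t$ with probability at least $1-N^{-4}$.

The squared off-diagonal entries of the Gram matrix of the vectors $\Pi^\perp\phi_i$ have total expectation at most $N^2\operatorname{Tr}(\Pi^\perp\rho^2)\le CN^{-4}$. Its diagonal is bounded. So $\|\Pi^\perp A\Pi^\perp\|_{\rm op}\le C$ with probability at least $1-CN^{-4}$.

Since $\Pi A\Pi\preceq2A+2\Pi^\perp A\Pi^\perp$, on both events $N\rho\preceq C\log N\,(A+\lambda)$. ∎

**Lemma B.3.** *Suppose that one of the following holds:*

- *(I) $y=M\phi(x)$ or $y=M\phi(x)\oplus\varepsilon$, with $M$ deterministic and $\|M\|_{\rm op}\le C$;*
- *(II) $y$ is real, $|y|\le C$, and $n$ is in the polynomial regime.*

*Then*
$$\mathbb E\,\mathcal E(y)=\frac{\|\nu(T+\nu)^{-1}y\|_{L^2}^2}{1-\tau}+o(1).$$

*Proof.* Take $N=n+1$.

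**Step 1: $v_1$ concentrates.** Put $t=\lambda\operatorname{Tr}\rho G$ and $\bar v=\mathbb Et$. Since $\phi_i^\top G\phi_i\le1$,
$$0\le t^{(i)}-t=(\lambda+v_i)\,\phi_i^\top G\rho G\phi_i\le C\gamma .$$
The Efron–Stein inequality and Lemma B.2 give $\operatorname{Var}t\le CN\,\mathbb E\gamma^2\to0$. Thus
$$|t^{(1)}-\bar v|\le Y:=|t-\bar v|+C\gamma,$$
where $Y$ is symmetric in the samples and $\mathbb EY^2\to0$.

Given the other samples, $v_1$ is a bounded Hölder function of $x_1$ with mean $t^{(1)}$. The constants are uniform because $\|\lambda G^{(1)}\|_{\rm op}\le1$. So (A.2) applies to $v_1-t^{(1)}$, and $\mathbb E(v_1-\bar v)^2\to0$.

**Step 2: a weighted version.** Put $\ell=\lambda+\bar v$ and $\bar\nu=\ell/N$. Define the population ridge solution and its residual,
$$\Theta_*=\mathbb E[y\phi^\top](\rho+\bar\nu)^{-1},\qquad e=y-\Theta_*\phi=\bar\nu(T+\bar\nu)^{-1}y .$$
They satisfy $\mathbb E[e\phi^\top]=\bar\nu\Theta_*$ and $\mathbb E\|e\|^2+\bar\nu\|\Theta_*\|_F^2\le\mathbb E\|y\|^2$. Writing $e_i$ for the residual at sample $i$, we claim that
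$$\mathbb E\big[(\|a_1\|^2+\|e_1\|^2)\,|v_1-\bar v|\big]\to0. \tag{B.3}$$

In case (I), the signal parts of $r_1$ and $e_1$ are $M\lambda G^{(1)}\phi_1$ and $M\bar\nu(\rho+\bar\nu)^{-1}\phi_1$. Both are bounded. The noise part of $e_1$ is $\varepsilon_1$. The noise part of $r_1$ is $\varepsilon_1-\sum_{j\ne1}\varepsilon_j\phi_j^\top G^{(1)}\phi_1$, and
$$\sum_{j\ne1}(\phi_j^\top G^{(1)}\phi_1)^2\le\phi_1^\top G^{(1)}\phi_1\le C.$$
So $a_1$ and $e_1$ are bounded in $L^4$, and Cauchy–Schwarz gives (B.3).

In case (II), we have $\sum_ia_i^2\le CN$ and $e_1^2\le CN$ surely. By (A.2), the contribution of $|v_1-t^{(1)}|$ is at most $C\chi^c+CN\exp(-\chi^{-c})\to0$. By exchangeability,
$$\mathbb E[a_1^2\,|t^{(1)}-\bar v|]\le\mathbb E\Big[\frac YN\sum_ia_i^2\Big]\le C\,\mathbb EY\to0.$$
Finally, $e_1$ is independent of $t^{(1)}$. This proves (B.3).

**Step 3: the first-order identity.** Substituting $y_i=e_i+\Theta_*\phi_i$ gives
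$$\sum_i\langle y_i,a_i\rangle=\sum_i\langle e_i,a_i\rangle+\langle\Theta_*,\hat\Theta\rangle .$$
By (B.1), (B.3) and the independence of $\hat\Theta^{(1)}$ from sample $1$,
$$\ell\,\mathbb E\langle e_1,a_1\rangle=\mathbb E\langle e_1,r_1\rangle+o(1)=\mathbb E\langle e,y\rangle-\bar\nu\,\mathbb E\langle\Theta_*,\hat\Theta^{(1)}\rangle+o(1).$$
We also have $\|\Theta_*\|_F\le C\sqrt N$ and $\mathbb E\|\hat\Theta-\hat\Theta^{(1)}\|_F\le C$. After dividing the first identity by $N$, the two terms containing $\Theta_*$ therefore cancel up to $O(N^{-1/2})$. We obtain
$$\Phi(\lambda):=\frac1N\,\mathbb E\sum_i\langle y_i,a_i\rangle=\frac1N\langle y,(T+\bar\nu)^{-1}y\rangle_{L^2}+o(1). \tag{B.4}$$

**Step 4: identifying $\bar\nu$.** The number $\bar\nu$ does not depend on the labels. Apply (B.4) to $y=\phi(x)$, which falls under case (I). The left side is
$$\frac1N\,\mathbb E\operatorname{Tr}KQ=\mathbb E\frac{v_1}{\lambda+v_1}=\frac{\bar v}\ell+o(1).$$
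By (A.3), the right side is $F(\bar\nu)/\ell+o(1)$. Hence $n\bar\nu=\lambda+F(\bar\nu)+o(1)$, and Lemma B.1 gives $\bar\nu/\nu\to1$. Returning to the given labels, for every fixed $\lambda>0$,
$$\Phi(\lambda)=\Psi(\lambda)+o(1),\qquad\Psi(\lambda):=\langle y,(nT+u(\lambda))^{-1}y\rangle_{L^2}.$$

**Step 5: differentiating.** On compact subsets of $(0,\infty)$, both functions have second derivatives bounded uniformly in $d$. For $\Phi$ this follows from $\|Q\|_{\rm op}\le1/\lambda$, and for $\Psi$ from Lemma B.1. Comparing difference quotients gives $\Phi'-\Psi'\to0$, that is,
$$\mathbb E\|a_1\|^2=\frac{\|(nT+u)^{-1}y\|_{L^2}^2}{1-\tau}+o(1).$$
By (B.1) and (B.3), $\mathbb E\|r_1\|^2=\ell^2\,\mathbb E\|a_1\|^2+o(1)$. Since $\ell=u+o(1)$, the lemma follows. ∎

**Lemma B.4.** *In case (II), $\operatorname{Var}\mathcal E(y)\to0$.*

*Proof.* Now take $N=n$, and put $b=\mathbb E_{x,y}[(y-\hat f^{(i)})\phi]$. By (B.1) and $\gamma\le\gamma^{(i)}$,
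$$|\mathcal E-\mathcal E^{(i)}|\le2|r_i|\,|b^\top G^{(i)}\phi_i|+r_i^2\,\gamma^{(i)}.$$
Cauchy–Schwarz gives $bb^\top\preceq\mathcal E^{(i)}\rho$. Writing $\mathbb E_i$ for the expectation over sample $i$, we get
$$\mathbb E_i(b^\top G^{(i)}\phi_i)^2\le(\gamma^{(i)})^2\mathcal E^{(i)},\qquad\mathbb E_ir_i^2=\mathcal E^{(i)}.$$

Next, $\hat\Theta G^{-1}\hat\Theta^\top=y^\top KQy\le Cn$. This gives $\|\hat\Theta\|\le C\sqrt n$ and $\mathcal E\le C(1+n\gamma)$. The same bounds hold with sample $i$ removed. In particular, (A.2) applies to $\hat f^{(i)}/\sqrt n$, conditionally on the other samples.

Combining this with Lemma B.2, outside an event of probability $Cn^{-4}$ we have
$$\gamma^{(i)}\le\frac{C\log n}n,\qquad\mathcal E^{(i)}\le C\log n,\qquad r_i^2\le C(\log n+n\chi^{2c})\le n^{1-c'}.$$
On the exceptional event we use $|\mathcal E-\mathcal E^{(i)}|\le Cn$. The Efron–Stein inequality gives
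$$\operatorname{Var}\mathcal E\le\sum_i\mathbb E(\mathcal E-\mathcal E^{(i)})^2\le Cn^{-c'}\log^3n+Cn^{-1}\to0.\qquad∎$$

### B.3 Proof of Proposition 2

It suffices to treat an arbitrary sequence of targets bounded in $L^4$.

**Bounded kernels, $\lambda>0$.** Both $\sqrt{\mathcal E(y)}$ and $\|\nu(T+\nu)^{-1}y\|_{L^2}$ are seminorms in $y$. Truncating $y$ at level $L$ changes it by at most $C/L$ in $L^2$. By (B.2), it changes the first seminorm by at most $C/L$ in root mean square. It changes the second by at most $C/L$. So Lemmas B.3 and B.4 give convergence in probability for $y=f_\star+\varepsilon$. It remains to note that
$$\mathcal E(y)=\mathcal R+\sigma_\varepsilon^2,\qquad\|\nu(T+\nu)^{-1}y\|_{L^2}^2=U(f_\star)+\sigma_\varepsilon^2.$$

**Unbounded kernels, $\lambda>0$.** Let $\tilde\phi$ be $\phi$ composed with the projection onto the ball of radius $2$. It defines a bounded kernel with the same coefficients $h_m$. By (A.1), the quantities $\mathbb P(\|x\|>2)$, $\|\phi-\tilde\phi\|_{L^2}$ and $\|T-\tilde T\|_{\rm op}$ are smaller than any power of $1/n$.

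With probability tending to one, all training inputs lie in the ball. The two estimators then have the same weights, of norm $O_{\mathbb P}(\sqrt n)$. So their risks differ by $o_{\mathbb P}(1)$. Since $\nu\ge c/n$, the two values of $U$ differ by $o(1)$.

**Interpolation.** Take $m$ from (2.2). Let $\Omega_N$ be the event that the first $N$ inputs have norm at most $2$ and their kernel matrix satisfies $K\succeq h_m/2$. Put $N=n+1$.

By (A.1), outside an event of probability smaller than any power of $1/n$,
$$\big|\|x_i\|-1\big|\le\chi^{1/4}\quad\text{and}\quad|\langle\hat x_i,\hat x_j\rangle|\le\chi^{1/4}\qquad\text{for all }i\ne j.$$
The matrix $K$ dominates the $m$-th term of its expansion in Assumption 2.2. That term then has diagonal entries $h_m+o(1)$ and off-diagonal absolute row sums $O(n\chi^{m/4})=o(1)$. Hence $\mathbb P(\Omega_N^c)$ is smaller than any power of $1/n$.

On $\Omega_N$, for $0\le\lambda\le1$, we have $\|Q(\lambda)\|_{\rm op}\le C$, $\|Q(\lambda)-Q(0)\|_{\rm op}\le C\lambda$ and $Q_{ii}\ge c$. Since $r_i=a_i/Q_{ii}$,
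$$\sum_i(r_i(\lambda)-r_i(0))^2\le C\lambda^2\sum_iy_i^2 .$$
On $\Omega_n\setminus\Omega_N$ we use instead $\hat f_\lambda(x_N)^2\le Ck(x_N,x_N)\sum_{i\le n}y_i^2$ and Cauchy–Schwarz. Exchangeability then gives
$$\mathbb E\big[\mathbf 1_{\Omega_n}\|\hat f_\lambda-\hat f_0\|_{L^2}^2\big]\le C\lambda^2+o(1). \tag{B.5}$$
By Lemma B.1, the deterministic equivalent is Lipschitz in $\lambda$ near zero, uniformly in $d$. Letting $d\to\infty$ and then $\lambda\to0$ completes the proof. ∎

## C Proof of Theorem 2

Write $Wz=Zw$, where $Z$ is a standard Gaussian $q\times d$ matrix and $w=(\sqrt{s_j}\,z_j)_j$. For $w\in\mathbb R^d$, let $\Gamma(w)$ be the function $Z\mapsto g(Zw)$, viewed as a vector in $L^2(Z)$. Averaging over $W$ amounts to using $\Gamma(w)$ as a vector-valued label:
$$\mathbb E\mathcal R+\sigma_\varepsilon^2=\mathbb E\,\mathcal E(\Gamma(w)\oplus\varepsilon),\qquad\mathbb E_WU(f_\star)=\|\nu(T+\nu)^{-1}\Gamma(w)\|_{L^2}^2 . \tag{C.1}$$

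**Step 1: the label is almost linear in the features.** Fix $L$. Put $s_j'=s_j\mathbf 1\{s_j\le L\sigma_j\}$ and $B=\operatorname{diag}(\sqrt{s'_j/\sigma_j})$. Then
$$\|B\|_{\rm op}^2\le L,\qquad\operatorname{Var}\|Bx\|\le L\chi,\qquad\mathbb E\|w-Bx\|^2=\sum_j(s_j-s_j').$$
By (2.1), $\|w\|\to1$ in probability. By Jensen's inequality, $\|w\|^2=\sum_js_jz_j^2$ has bounded moments. So the convergence holds in every $L^p$.

Dilations act continuously on $g$ in Gaussian $L^2$. To see this, approximate $g$ in $L^2(\mathcal N(0,4I_q))$ by continuous functions of compact support. Together with polynomial growth, this gives $\Gamma(w)-\Gamma(\hat w)\to0$ in $L^2$.

By Mehler's formula, $\langle\Gamma(\hat w),\Gamma(\hat w')\rangle=\sum_mE(m)\langle\hat w,\hat w'\rangle^m$. After enlarging the label space, we may identify $\Gamma(\hat w)$ with $\bigoplus_m\sqrt{E(m)}\,\hat w^{\otimes m}$. Define
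$$M=\bigoplus_{m\le m_0,\ E(m)>0}\sqrt{E(m)/h_m}\;B^{\otimes m},$$
extended by zero to the rest of the feature space. Its norm is bounded for fixed $m_0$ and $L$. Moreover,
$$M\phi(x)-\bigoplus_{m\le m_0}\sqrt{E(m)}\,(Bx)^{\otimes m}\to0\quad\text{in }L^2.$$
We also have $\|\hat w^{\otimes m}-(Bx)^{\otimes m}\|\le m\max(1,\|w\|)^{m-1}\|\hat w-Bx\|$. Combining these facts,
$$\lim_{m_0\to\infty}\ \limsup_{L\to\infty}\ \limsup_{d\to\infty}\ \|\Gamma(w)-M\phi(x)\|_{L^2}=0. \tag{C.2}$$

**Step 2: the mean unlearned energy.** By (A.3),
$$\|\nu(T+\nu)^{-1}M\phi\|_{L^2}^2=\operatorname{Tr}\Big[M\frac{\nu^2\rho}{(\rho+\nu)^2}M^\top\Big]=\sum_{|\beta|\le m_0}E(|\beta|)\,\pi_\beta(s')\frac{\nu^2}{(\lambda_\beta+\nu)^2}+o(1).$$
This sum differs from the one in (4.2) by at most
$$\sum_{m>m_0}E(m)+Cm_0\sum_j(s_j-s_j').$$
Since $\nu(T+\nu)^{-1}$ is a contraction, (C.1) and (C.2) give
$$\mathbb E_WU(f_\star)=\sum_\beta E(|\beta|)\,\pi_\beta(s)\frac{\nu^2}{(\lambda_\beta+\nu)^2}+o(1). \tag{C.3}$$

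**Step 3: part 1.** Apply case (I) of Lemma B.3 to $M\phi(x)\oplus\varepsilon$. That case places no restriction on the growth of $n$. By (B.2) and (C.2), its conclusion extends to the label $\Gamma(w)\oplus\varepsilon$. Now use (C.1) and (C.3).

**Step 4: part 2.** The expectation $\mathbb E_W\|f_\star\|_{L^4}^4$ is bounded. So Proposition 2 applies conditionally on $W$, outside a set of arbitrarily small probability. By (C.3), it remains to show that $U(f_\star)$ concentrates.

Suppose first that $g$ is Lipschitz. Since $z$ is isotropic, $\sqrt{U(f_\star)}$ is a $\operatorname{Lip}(g)$-Lipschitz function of $W$ in Frobenius norm. The Gaussian Poincaré inequality gives
$$\operatorname{Var}_W\sqrt{U(f_\star)}\le\operatorname{Lip}(g)^2\max_js_j .$$
The right side tends to zero, by (2.1) and $\sigma_1\to0$.

For general $g$, choose a Lipschitz $\tilde g$ close to $g$ in $L^2(\mathcal N(0,I_q))$. Since $\|w\|\to1$ in every $L^p$,
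$$\mathbb E\big(g(Wz)-\tilde g(Wz)\big)^2\to\|g-\tilde g\|_{L^2(\mathcal N(0,I_q))}^2 .$$
So $\operatorname{Var}_W\sqrt{U(f_\star)}\to0$ in this case too. As $\mathbb E_WU$ is bounded, $U-\mathbb E_WU\to0$ in probability. ∎

## D Proof of Theorem 3

By Lemma B.1, $\nu\asymp1/n$.

**Upper bound.** The kernel has features $\sqrt{\lambda_\beta}\,z^\beta$, with $\lambda_\beta\ge c\,\sigma^\beta$ for $|\beta|\le D$. So every $p\in V^-$ has squared RKHS norm at most $Cn^{1-\delta}$. Hence $U(p)\le C\nu n^{1-\delta}\to0$, and
$$\sqrt{U(f)}\le\|f-p\|_{L^2}+o(1).$$

**Lower bound.** Let $f^\perp$ be the component of $f$ orthogonal to $V^+$. The generating function of the Appell tensors gives
$$x^{\otimes m}=\sum_{l\le m}\binom ml\operatorname{Sym}\big(\mathbb E[x^{\otimes(m-l)}]\otimes A_l(x)\big).$$
Since $\|\mathbb Ex^{\otimes j}\|_F\le\mathbb E\|x\|^j\le C$,
$$\langle f^\perp,Tf^\perp\rangle=\sum_{m\le D}h_m\|\mathbb E[f^\perp x^{\otimes m}]\|_F^2\le C\sum_{l\le D}\|\mathbb E[f^\perp A_l(x)]\|_F^2 .$$

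Consider an entry of $A_l(x)$ whose indices have multiplicities $\beta$. It equals $\sigma^{\beta/2}$ times the same entry of $A_l(z)$. By the Leibniz rule, it is a combination of monomials $z^{\beta'}$ with $\beta'\le\beta$, and these satisfy $\sigma^{\beta'}\ge\sigma^\beta$. If $\sigma^\beta\ge n^{-1-\delta}$, the entry therefore lies in $V^+$ and contributes nothing.

For the remaining entries, Lemma A.1 and Assumption 2.1(b) give
$$\langle f^\perp,Tf^\perp\rangle\le Cn^{-1-\delta}\sum_{l\le D}\|\mathbb E[f^\perp A_l(z)]\|_F^2\le Cn^{-1-\delta}\log^D(2d)\,\|f^\perp\|^2 .$$
Since $n\ge d^c$, it follows that
$$\|T(T+\nu)^{-1}f^\perp\|^2\le\frac{\langle f^\perp,Tf^\perp\rangle}\nu=o(1)\,\|f^\perp\|^2.$$
Therefore
$$\sqrt{U(f)}\,\|f^\perp\|\ge\langle f,\nu(T+\nu)^{-1}f^\perp\rangle\ge\|f^\perp\|^2-o(1)\,\|f^\perp\| .$$
As $\|f^\perp\|=\operatorname{dist}(f,V^+)$, this is the claim. ∎

## E Power-law spectra

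Let $J_1,\dots,J_m$ be independent draws from a probability vector $p$. Their multiplicities $\beta$ have law $\pi_\beta(p)$. If $\max_jp_j\to0$, the draws are distinct with probability tending to one, and then
$$\lambda_\beta=h_m\,m!\,\sigma_{J_1}\cdots\sigma_{J_m}.$$
Write $\mathbb E^{p,m}$ for expectation under this law. Equations (4.1) become
$$n\nu=\lambda+\sum_mh_m\,\mathbb E^{\sigma,m}\frac\nu{\lambda_\beta+\nu},\qquad\tau=\frac1{n\nu}\sum_mh_m\,\mathbb E^{\sigma,m}\frac{\nu\lambda_\beta}{(\lambda_\beta+\nu)^2}. \tag{E.1}$$
The sum in (4.2) equals $\sum_mE(m)\,\mathbb E^{s,m}[\nu^2/(\lambda_\beta+\nu)^2]$. The integrands are bounded and the coefficients are summable, so limits may be taken term by term. Recall also that $n\nu\asymp1$.

**Proof of Corollary 1.** Assumption 2.1(b) gives $\chi\le\sigma_1C_P(z)\le Cd^{\alpha-1}\log(2d)$, so we are in the polynomial regime. Condition (2.1) holds because $s_j/\sigma_j\asymp(j/d)^{\alpha-2\omega}$, and $s$ gives mass $O(b^{1-2\omega})$ to the indices $j\le bd$.

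The variable $\log(d/J_1)$ converges in law to an exponential variable. Its rate is $1-\alpha$ under $\sigma$ and $1-2\omega$ under $s$. Also $d\sigma_j=(1-\alpha+o(1))(d/j)^\alpha$. Hence
$$d^m\lambda_\beta\Rightarrow h_m\,m!\,(1-\alpha)^me^{\alpha t},$$
where $t$ is Gamma distributed with shape $m$ and the corresponding rate.

For shells with $h_m>0$, the ratio $\lambda_\beta/\nu$ thus tends in probability to infinity if $m<\kappa$ and to zero if $m>\kappa$. By (E.1), every limit point of $d^\kappa\nu$ solves the stated equation. Its solution is unique, as one sees after dividing by $\xi$. The limits of $\tau$ and $\mathsf R_n$ follow, and part 2 of Theorem 2 concludes. ∎

**Proof of Corollary 2.** Here $\sigma_j\sim1/(j\log d)$, and $\log J_1/\log d$ converges in law to the uniform distribution on $[0,1]$. So for each shell with $h_m>0$,
$$\frac{\log(\nu/\lambda_\beta)}{\log d}\Rightarrow Y_1+\dots+Y_m-\kappa .$$
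The limit has no atom at zero. Hence $\tau\to0$, and $\mathbb E^{\sigma,m}[\nu^2/(\lambda_\beta+\nu)^2]\to\mathbb P(Y_1+\dots+Y_m>\kappa)$. Apply part 1 of Theorem 2. ∎

**Proof of Corollary 3.** For $j\le q$ we have $\sigma_j\asymp d^{\alpha-1}$. Choose $\delta$ small. For large $d$, every fixed polynomial of degree at most $m$ in $z_1,\dots,z_q$ then lies in $V^-$, and every monomial spanning $V^+$ has degree at most $m$. The inequality follows from Theorem 3, Proposition 2 and $\tau\to\tau_\infty$.

Under independence, $P_{>m}f_\star$ is orthogonal to every monomial of degree at most $m$ in all $d$ variables. So $\operatorname{dist}(f_\star,V^+)\ge\|P_{>m}f_\star\|$, and equality holds.

For strictness, let $(z_1,z_d)$ be uniform on a centered equilateral triangle with a vertex on the $z_d$ axis, scaled to have identity covariance. Let the other coordinates be independent standard Gaussians. This law is log-concave. Both $z_1$ and $z_d$ have triangular densities, which give
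$$\mathbb Ez_1^3=0,\qquad\mathbb Ez_1^4=\tfrac{12}5,\qquad(\mathbb Ez_d^3)^2=\tfrac8{25}.$$
Threefold symmetry gives $\mathbb E[(z_1^2+z_d^2)z_d]=0$, so $(\mathbb E[z_1^2z_d])^2=8/25$.

Take $f_\star=z_1^2-1$, $0<\alpha<1/2$ and $1<\kappa<2(1-\alpha)$. Then $m=1$, $\tau_\infty=0$ and $\|P_{>1}f_\star\|^2=7/5$. Since $\sigma_d\asymp1/d$, every fixed multiple of $z_d$ lies in $V^-$ for small $\delta$ and large $d$. Theorem 3 and Proposition 2 give
$$\mathcal R\le\tfrac75-\tfrac8{25}+o_{\mathbb P}(1).\qquad∎$$
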